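\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[cm]{fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\sd}{\mathfrak{s}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\theoremstyle{plain}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{\sc Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{On optimal estimation of the Hurst index of SDEs with irregular coefficients driven by a fractional Brownian motion}
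\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hurst index $H>1/2$ of a $d$-dimensional equation with unknown coefficients is estimated from $n$ observations on a fixed interval. For $H<3/4$ the rate $n^{-1/2}$ and the efficient variance are attained when the drift $f(t,x)$ is only measurable and locally bounded, and the nondegenerate diffusion coefficient has only the H\"older regularity required by the Young integral. For $H>3/4$ the minimax rate for such equations is $n^{2H-2}$, and we find the critical H\"older exponent of the drift above which the rate $n^{-1/2}$ returns.

\medskip\noindent{\small\emph{Keywords}: fractional Brownian motion, stochastic differential equation, Hurst index, measurable drift, minimax rate}
\end{abstract}

\section{Introduction}

Over a short time, the solution of a stochastic differential equation (SDE) driven by a fractional Brownian motion (fBm) resembles a multiple of the noise. High-frequency estimators of the Hurst index rely on this, and their limit theory assumes that the error of the approximation is negligible. In the long memory case the assumption is restrictive, since the increments of the noise are not much larger than those of the drift. We study what happens without it. The observed process satisfies
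\begin{equation}\label{sde}
X_t=\xi+\int_0^t f(s,X_s)\dd s+\int_0^t g(X_s)\dd B^H_s,\qquad t\in[0,T],
\end{equation}
in $\R^d$, where $B^H$ consists of $d$ independent fBms with index $H\in(1/2,1)$, and $f$ and the $d\times d$ matrix $g$ are unknown. The aim is to recover $H$ from equidistant values of one path.

Our starting point is the main theorem of Kubilius and Skorniakov \cite[Theorem 2.2]{KS}. It concerns $d=1$, a continuous drift $f(x)$, and a Lipschitz $g$ with $1/g(X)$ bounded. Its hypothesis $\mathbf{(H_1)}$ requires the second differences of $X$ with step $1/n$ to equal $g(X)$ times those of $B^H$, up to $O(n^{-2H+\eps})$. From $N$ observations it gives an asymptotically normal estimator whose error is of order at least $N^{-1/4}$, up to logarithms.

We obtain the order $N^{-1/2}$ in every dimension. For invertible $g$ the limit variance is the one that is optimal already for $X=\sigma B^H$. Hypothesis $\mathbf{(H_1)}$ is dropped, $g$ need not be Lipschitz, and for the rate it is enough that $g(X_t)$ be invertible at one instant. For $H<3/4$ no regularity of $f$ is required. For $H\ge3/4$ we need H\"older exponents above $1-\frac3{4H}$ for $f$ and above $\frac1{4H}$ for $g$. The first of these numbers cannot be lowered for any estimator, and below it we determine the minimax rate.

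Earlier work on the problem is surveyed in \cite{KMR}. Ratios of quadratic variations \cite{IL} have the square root rate when the coefficients are regular, with a variance that is in general not efficient. The underlying limit theorems ask that the integrand be H\"older of order above $1/2$ in time \cite{CNW,BCP}, or that it be controlled by $B^H$ \cite{LT}. For smooth coefficients an asymptotic expansion is given in \cite{Y}. Additive noise is treated in \cite{GIST} by Malliavin calculus, and the value $H=3/4$ already appears there in the sufficient conditions. The efficiency bound for $\sigma B^H$ is due to \cite{BF}, and a Whittle estimator attains it \cite{FT}. In terms of the exponent $\beta$ in \eqref{beta} below, the central limit theorems for \eqref{sde} known to us need at least $\beta>1/2$. For constant $g$ this is also the range of the Girsanov argument of \cite{NO}. We show that $\beta>1/4$ suffices. The reason is that a local error of relative size $n^{-\beta}$ averages out, and only its square remains.

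Section \ref{s:results} states the theorems and Section \ref{s:prelim} collects the tools. The proofs occupy Sections \ref{s:rate}--\ref{s:lower}. Section \ref{s:examples} gives two examples.

\section{Main results}\label{s:results}

After a change of the time scale, $T=1$. Put $t_i=i/n$ and $D_iX=X_{t_{i+2}}-2X_{t_{i+1}}+X_{t_i}$. As in \cite{KS}, $O_\omega(a_n)$ denotes a quantity bounded by $a_n$ times an a.s. finite random variable that does not depend on $n$.

The hypotheses are the following, with $1/H-1<\gamma\le1$ and $0\le\alpha\le1$. The function $f$ is Borel, and on each bounded set, for some $M$,
\begin{align*}
&\mathbf{(A)}\quad |g|\le M,\qquad |g(x)-g(y)|\le M|x-y|^\gamma;\\
&\mathbf{(B)}\quad |f|\le M,\qquad |f(t,x)-f(s,y)|\le M\big(|t-s|^{\alpha H}+|x-y|^\alpha\big).
\end{align*}
Matrices carry the operator norm. We set $0^0=1$, so that for $\alpha=0$ hypothesis $\mathbf{(B)}$ only says that $f$ is locally bounded. Let
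\begin{equation}\label{beta}
\beta=\min\{\gamma H,\ 1-H+\alpha H\}\ \ge\ 1-H,\qquad r_n(H)=n^{-1/2}+n^{-2\beta}.
\end{equation}

A \emph{solution} is a process whose paths are H\"older of every order below $H$ and satisfy \eqref{sde} with a Young integral. We require $X$ and $B^H$ to be adapted to a filtration $(\F_u)$ that does not anticipate the noise: the law of $B^H$ given $\F_u$ equals its law given $(B^H_s)_{s\le u}$. This covers strong solutions with $\xi$ independent of $B^H$, and weak solutions in the sense of \cite{NO}. Uniqueness is not assumed.

For uniform statements fix $1/2<H_0<H_1<1$, $\gamma>1/H_0-1$, $\alpha$ and $M\ge2$. The class $\mathcal C$ consists of the solutions with $H\in[H_0,H_1]$ for which $\mathbf{(A)}$, $\mathbf{(B)}$ and $|g^{-1}|\le M$ hold on the whole space.

Up to boundary terms, the first estimator is the classical one of \cite{IL}:
\[
\widehat H^{(1)}_n=\frac12\log_2\frac{6Q(0)+8Q(1)+2Q(2)}{Q(0)},\qquad Q(r)=\sum_{i=0}^{n-4}(D_iX)^\top D_{i+r}X .
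\]
An estimator is set equal to $1/2$ whenever its formula is undefined.

\begin{theorem}\label{t:rate}
Let $X$ be a solution of \eqref{sde} under $\mathbf{(A)}$ and $\mathbf{(B)}$, and suppose that a.s. $g(X_t)$ is invertible for all $t$. Then $\widehat H^{(1)}_n\to H$ a.s. and $\widehat H^{(1)}_n-H=O_P(r_n(H))$. Moreover,
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal C}\Pb\big(|\widehat H^{(1)}_n-H|>Kr_n(H)\big)=0 .
\]
\end{theorem}

To reach the efficient variance we use more lags and local weights. For $h\in(0,1)$, the first and second differences of fBm with unit step have the spectral densities
\[
\sd_h(x)=2\sin(\pi h)\Gamma(2h+1)(1-\cos x)\sum_{l\in\mathbb Z}|x+2\pi l|^{-1-2h},\qquad \varphi_h(x)=2(1-\cos x)\sd_h(x).
\]
Put
\[
\rho_h(r)=\frac1{2\pi}\int_{-\pi}^\pi\cos(rx)\varphi_h(x)\dd x,\qquad
I(h)=\frac1{4\pi}\int_{-\pi}^\pi(\partial_h\ln\sd_h)^2\dd x-\frac1{8\pi^2}\Big(\int_{-\pi}^\pi\partial_h\ln\sd_h\dd x\Big)^2 .
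\]
Choose integers $p=p_n\to\infty$ and $k=k_n$ with $\ln p=o(\ln k)$ and $\ln k=o(\ln n)$. Let $a_0(h),\dots,a_p(h)$ minimize
\begin{equation}\label{min}
\frac1\pi\int_{-\pi}^\pi\Big(\sum_{r=0}^pa_r\cos rx\Big)^2\varphi_h^2(x)\dd x
\quad\text{subject to}\quad\sum_{r=0}^pa_r\rho_h(r)=0,\quad\sum_{r=0}^pa_r\partial_h\rho_h(r)=1 .
\end{equation}
Let $\ell=\lfloor n/k\rfloor$ and $m=\ell-p-1$. For $1\le j\le k$ define the block $J_j=[t_{(j-1)\ell},t_{j\ell}]$ and the index set $\I_j=\{(j-1)\ell,\dots,(j-1)\ell+m-1\}$. For a positive semidefinite matrix $\Sigma$ put
\[
w_p(\Sigma)=\min\{(p\lambda_{\min}(\Sigma)-1)_+,1\}\,\Sigma^{-1},
\]
read as $0$ when $\Sigma$ is singular. Writing $\widetilde H=\widehat H^{(1)}_n$, set
\begin{gather*}
\widehat\Sigma_j=\frac{n^{2\widetilde H}}{m\rho_{\widetilde H}(0)}\sum_{i\in\I_j}D_iX(D_iX)^\top,\qquad
S(r)=n^{2\widetilde H-1}\sum_{j=2}^k\sum_{i\in\I_j}(D_iX)^\top w_p(\widehat\Sigma_{j-1})D_{i+r}X,\\
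\widehat H^{(2)}_n=\widetilde H+\frac{\rho_{\widetilde H}(0)}{S(0)}\sum_{r=0}^pa_r(\widetilde H)S(r).
\end{gather*}
The construction uses neither $\alpha$ nor $\gamma$. The next statement is our main theorem.

\begin{theorem}\label{t:main}
Let $X$ be a solution of \eqref{sde} under $\mathbf{(A)}$ and $\mathbf{(B)}$. Suppose that a.s. $g(X_t)$ is invertible for at least one $t$, so that $\tau=\operatorname{Leb}\{t\in[0,1]:\det g(X_t)\ne0\}>0$. Then $\widehat H^{(2)}_n\to H$ a.s. If $\beta>1/4$, which is automatic for $H<3/4$, then
\[
\sqrt n\,(\widehat H^{(2)}_n-H)\longrightarrow\frac{\mathcal N}{\sqrt{d\,\tau I(H)}}\quad\text{stably in law},\qquad
\sqrt{\frac{nI(\widetilde H)S(0)}{\rho_{\widetilde H}(0)}}\,(\widehat H^{(2)}_n-H)\xrightarrow{\ d\ }N(0,1),
\]
where $\mathcal N$ is standard normal and independent of $(X,B^H)$.
\end{theorem}

For $\tau=1$ the limit variance is $1/(dI(H))$. By the local asymptotic normality proved in \cite{BF}, this is the H\'ajek--Le Cam bound in the submodel $X=\sigma B^H$ with unknown $\sigma>0$. The conclusions also hold under the hypotheses of \cite[Theorem 2.2]{KS}; see Remark \ref{r:KS}.

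\begin{theorem}\label{t:lower}
{\rm(i)} Suppose that $\gamma H\ge1-H+\alpha H$ on $[H_0,H_1]$, which is automatic for $\alpha=0$. Then for some $c>0$
\[
\liminf_{n\to\infty}\ \inf_{\widehat H_n}\ \sup_{\mathcal C}\Pb\big(|\widehat H_n-H|\ge c\,r_n(H)\big)>0,
\]
where the infimum is over all estimators based on $X_{t_0},\dots,X_{t_n}$.

{\rm(ii)} If $\alpha<1-\frac3{4H_0}$, then for any sequence of estimators there is an equation with $H\in[H_0,H_1]$, $g=\sigma\Id$, $\sigma>0$, and a continuous drift satisfying $\mathbf{(B)}$, for which $\sqrt n(\widehat H_n-H)$ is not tight.
\end{theorem}

Thus for bounded measurable drifts the minimax rate is exactly $n^{-\min\{1/2,\,2-2H\}}$. The lower bounds use drifts that depend on time. We do not claim that $n^{-2\beta}$ is optimal among autonomous equations, or that the condition $\gamma>\frac1{4H}$ is necessary.

\section{Preliminaries}\label{s:prelim}

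In Sections \ref{s:prelim}--\ref{s:main} we replace $\beta$ by $\min\{\beta,\max(1/3,1-H)\}$. This affects neither the order of $r_n(H)$ nor the condition $\beta>1/4$. Lowering $\gamma$ slightly if it equals $1$, we then have
\begin{equation}\label{exps}
1-H\le\beta<1/2,\qquad\beta\le\gamma H,\qquad \beta+H-1\le\alpha H,\qquad 1/H-1<\gamma<1 .
\end{equation}
Write $B=B^H$, $\rho=\rho_H$, $\Delta=1/n$ and $\E_u=\E(\,\cdot\mid\F_u)$. Bounds in the norm $\|\cdot\|_q$ of $L^q(\Pb)$ are asserted for every finite $q\ge2$, with constants depending on $q$. Put
\[
e_i=n^HD_iX,\qquad\eta_i=n^HD_iB,\qquad\theta_{i,r}=\eta_i\eta_{i+r}^\top-\rho(r)\Id,\qquad\Sigma(t)=g(X_t)g(X_t)^\top .
\]
For an interval of indices $\I$, the quantity to be controlled is
\[
R_\I(r)=\sum_{i\in\I}\big(e_ie_{i+r}^\top-\rho(r)\Sigma(t_i)\big).
\]

\subsection{Facts about fBm}

\noindent\emph{\textbf{Spectrum and covariances.}} The formula for $\sd_h$ gives, for $0<|x|\le\pi$, $j,l\le2$, and locally uniformly in $h$,
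\begin{equation}\label{spec}
\sd_h(x)\asymp|x|^{1-2h},\qquad\partial_h\ln\sd_h(x)=-2\ln|x|+O(1),\qquad|\partial_x^j\partial_h^l\sd_h(x)|\le C(1+|\ln|x||)^l|x|^{1-2h-j}.
\end{equation}
In particular $0<I(h)<\infty$. Since $\rho(r)$ is a fourth difference of $-|r|^{2H}/2$, we have $|\rho(r)|\le C(1+|r|)^{-2}$. Wick's formula and the equivalence of $L^q$ norms of Gaussian polynomials of bounded degree give, uniformly in $r$,
\begin{equation}\label{theta}
\Big\|\sum_{i\in\I}\theta_{i,r}\Big\|_q\le C|\I|^{1/2}.
\end{equation}
The derivative of $|x|^{2H}$ is $(2H-1)$-H\"older. Hence, coordinatewise and for all times involved,
\begin{equation}\label{cov}
|\E(B_{x+\delta}-B_x)(B_s-B_u)|\le C\delta|s-u|^{2H-1},\qquad|\E\,\eta_i(B_s-B_u)|\le C\Delta^H .
\end{equation}

\noindent\emph{\textbf{Prediction.}} For $t>u$ write $B_t=\bar B_u(t)+v_u(t)Z$. Here $\bar B_u(t)=\E_uB_t$, the number $v_u(t)>0$ is deterministic, and $Z\sim N(0,\Id)$ is independent of $\F_u$. Then
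\begin{equation}\label{pred}
v_u(t)\asymp(t-u)^H,\qquad\|\partial_t^j\bar B_u(t)\|_q\le C(t-u)^{H-j}\quad(j=1,2),\qquad|\partial_tv_u(t)|\le C(t-u)^{H-1}.
\end{equation}
To see this, represent $B_t$ as $c_H\int_{-\infty}^t[(t-x)^{H-1/2}-(-x)_+^{H-1/2}]\dd W_x$. If we condition on the increments of $W$ before $u$, the first two relations follow by integration. Conditioning on less can only increase $v_u(t)$, which stays below $(t-u)^H$, and it decreases the norms of the derivatives. The last relation follows from $v_u^2(t)=(t-u)^{2H}-d^{-1}\E|\bar B_u(t)-B_u|^2$. We take a $C^1$ version of $\bar B_u$ on $(u,1]$. By \eqref{pred},
\begin{equation}\label{predeta}
\|\E_u\eta_i\|_q\le C\big(1+n(t_i-u)\big)^{H-2},\qquad u\le t_i .
\end{equation}

For a polynomial $\Theta$ of degree at most two in finitely many values of $B$, put
\[
\Pi_s(\Theta,L)=\big\|\E\big(\Theta\mid\F_{s-L}\vee\sigma(B_s)\big)\big\|_2,\qquad0<L\le s .
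\]
If $\zeta,\zeta'$ are linear in $B$ and $\zeta\diamond\zeta'=\zeta\zeta'-\E\zeta\zeta'$, then
\begin{equation}\label{Pi}
\Pi_s(\zeta,L)\le C\|\E_{s-L}\zeta\|_2+CL^{-H}|\E\,\zeta(B_s-B_{s-L})|,\qquad\Pi_s(\zeta\diamond\zeta',L)\le2\,\Pi_s(\zeta,L)\,\Pi_s(\zeta',L).
\end{equation}
Indeed, with $u=s-L$ the projection of $\zeta$ is $\E_u\zeta+\E(\zeta Z)\cdot Z$, and $v_u(s)\E(\zeta Z)=\E[(\zeta-\E_u\zeta)(B_s-B_u)]$. The projection of $\zeta\diamond\zeta'$ is the $\diamond$-product of the two projections.

\subsection{A smoothing inequality}

For $0\le\kappa\le1$ let $\mathcal H^\kappa$ be the set of bounded Borel functions $\psi:\R^d\to\R$ with $|\psi(x)-\psi(y)|\le|x-y|^\kappa$. For a polynomial $P$ on $\R^d$ let $|P|$ be the largest modulus of its coefficients. Given $\psi$, $v>0$ and $Z\sim N(0,\Id)$, put $F_P(y,A)=\E[P(Z)\psi(y+vAZ)]$.

\begin{lemma}\label{l:smooth}
Let $\psi\in\mathcal H^\kappa$, $|A|,|A'|\le M$ and $|A^{-1}|\le\Lambda$, where $\Lambda\ge1$. With $C$ depending only on $d$, $M$ and the degree of $P$,
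\begin{gather*}
|F_P(y,A)|\le C|P|v^\kappa\quad\text{if }\E P(Z)=0,\\
|F_P(y,A)-F_P(y',A')|\le C\Lambda|P|v^\kappa\big(|y-y'|/v+|A-A'|\big)\quad\text{for every }P.
\end{gather*}
\end{lemma}

\begin{proof}
For the first bound subtract $\psi(y)$. The left side of the second is at most $C|P|v^\kappa(1+|y-y'|/v)$, which suffices if $|A-A'|>1/(2\Lambda)$. For $C^1$ curves of vectors $y_x$ and invertible matrices $K_x$, Gaussian integration by parts gives
\begin{equation}\label{ibp}
\frac{\mathrm d}{\mathrm dx}\E[P(Z)\psi(y_x+K_xZ)]=\E\big[\big(Z\cdot w(Z)-\operatorname{div}w(Z)\big)\psi(y_x+K_xZ)\big],\qquad w(z)=P(z)K_x^{-1}(\dot y_x+\dot K_xz).
\end{equation}
In integrated form this extends from smooth to bounded Borel $\psi$ by mollification. The polynomial on the right is centred. If $|A-A'|\le1/(2\Lambda)$, the inverses along the segment from $A$ to $A'$ are bounded by $2\Lambda$. Apply \eqref{ibp} on the segment from $(y,vA)$ to $(y',vA')$, and then the first bound.
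\end{proof}

\subsection{A pathwise bound}

\begin{lemma}\label{l:path}
For every $\eps>0$ we have $R_\I(r)=O_\omega(n^{1-\beta+\eps})$, uniformly in $\I$ and $r\le p_n$. If a.s. $g(X)$ does not vanish identically, then $\widehat H^{(1)}_n-H=O_\omega(n^{-\beta+\eps})$.
\end{lemma}

\begin{proof}
The Love--Young inequality, $\mathbf{(A)}$ and $\mathbf{(B)}$ give, for $i\le l\le i+p_n$,
\begin{equation}\label{local}
e_l=g(X_{t_i})\eta_l+O_\omega(n^{-\beta+\eps}),\qquad\eta_l=O_\omega(n^\eps).
\end{equation}
It remains to bound sums $\sum_\I y_i\theta_i$, where $\theta_i$ is an entry of $\theta_{i,r}$ and $y_i$ is a product of two entries of $g(X_{t_i})$. Halve $\I$ repeatedly, down to single points. If $\I'$ runs over the resulting intervals and $\I''$ is the parent of $\I'$, then
\begin{equation}\label{halve}
\sum_\I y_i\theta_i=y_{\min\I}\sum_\I\theta_i+\sum_{\I'}(y_{\min\I'}-y_{\min\I''})\sum_{i\in\I'}\theta_i .
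\end{equation}
By \eqref{theta} and the Borel--Cantelli lemma, $\sum_{i\in\I'}\theta_i=O_\omega(n^\eps|\I'|^{1/2})$ uniformly over all intervals and lags. The intervals of length about $l$ therefore contribute $O_\omega(n^{2\eps}(n/l)(l/n)^\beta l^{1/2})$. Summing over dyadic $l$ proves the first claim, since $\beta<1/2$. For the second use
\begin{equation}\label{Q}
n^{2H-1}Q(r)=\frac{\rho(r)}n\sum_{i=0}^{n-4}\tr\Sigma(t_i)+\frac1n\tr R_{\{0,\dots,n-4\}}(r),\qquad6\rho(0)+8\rho(1)+2\rho(2)=2^{2H}\rho(0).
\end{equation}
The last identity holds because $D_i+2D_{i+1}+D_{i+2}$ is a second difference with doubled step.
\end{proof}

\section{Proof of Theorem \ref{t:rate}}\label{s:rate}

The next proposition doubles the exponent $\beta$ of Lemma \ref{l:path}. Its proof freezes the coefficients at an earlier time and uses the Gaussian law of the later noise, as in \cite{FP}. Doing so on all dyadic scales, and treating conditional means and fluctuations separately, is the idea of stochastic sewing \cite{Le,MP}. Related quadrature estimates appear in \cite{BDG}.

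In this section $p\ge2$, $\Lambda\ge1$ and $N>0$ are arbitrary. The sign $\lesssim$ hides a factor $C(p\Lambda)^C$. Here $C$ depends only on $d$, $q$, the exponents in \eqref{exps}, and the constant $M$ for the ball of radius $N$. It stays bounded as long as the strict inequalities in \eqref{exps} and $1/2<H<1$ hold with a fixed margin.

\begin{proposition}\label{p:key}
Let $\I=\{i_0,\dots,i_0+m-1\}$, $J=[t_-,t_+]=[t_{i_0},t_{i_0+m+p+1}]\subset[0,1]$, $G=g(X_{t_-})$ and $0\le r\le p$. There is an $\F_{t_+}$-measurable matrix $\Er$ such that
\[
R_\I(r)=G\Big(\sum_{i\in\I}\theta_{i,r}\Big)G^\top+\Er\qquad\text{on }\ \Omega_J=\{|X_t|<N,\ |g(X_t)^{-1}|<\Lambda\text{ for all }t\in J\},
\]
and
\[
\|\Er\|_2\lesssim mn^{-2\beta}+\sqrt m\,|J|^\beta,\qquad\|\E_{t_-}\Er\|_2\lesssim mn^{-2\beta}+\ln n .
\]
\end{proposition}

We begin with a localization. Compose $f$ and $g$ with the projection onto the ball of radius $N$, so that $\mathbf{(A)}$ and $\mathbf{(B)}$ hold globally. If the inequalities defining $\Omega_J$ hold at $t_-$, let $\nu$ be the first time in $J$ at which one of them fails, with $\nu=t_+$ if there is none. Put $\sigma_t=g(X_{t\wedge\nu})$ and $\mu_t=f(t\wedge\nu,X_{t\wedge\nu})$. If they do not hold at $t_-$, put $\sigma_t=\Id$ and $\mu_t=0$. For $u\le t$ in $J$ define
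\[
Y_t=X_{t_-}+\int_{t_-}^t\mu_s\dd s+\int_{t_-}^t\sigma_s\dd B_s,\qquad Y^u_t=Y_u+\mu_u(t-u)+\sigma_u(B_t-B_u).
\]
These processes are adapted, $\sigma$ and $\mu$ are bounded, and $|\sigma^{-1}|\le\Lambda$. Also $Y=X$ up to time $\nu$, and so on all of $J$ on the event $\Omega_J$.

Take $h<H$ with $h(1+\gamma)>1$. By the Love--Young inequality, the $h$-H\"older seminorms satisfy $[Y]_h\le C(1+[B]_h+[Y]_h^\gamma[B]_h)$. As $\gamma<1$, all moments of $[Y]_h$ are bounded. The same inequality gives
\[
|Y_x-Y_u|\le C|B_x-B_u|+C(1+[Y]_h^\gamma[B]_h)(x-u),
\]
so $\|\sup_{u\le x\le t}|Y_x-Y_u|\|_q\le C(t-u)^H$. Hence both $y=\sigma$ and $y=g(Y)$ satisfy $\|y_t-y_u\|_q\le C(t-u)^{\gamma H}$. Successive dyadic Riemann sums for $\int_u^t(y_x-y_u)\dd B_x$ then differ in $L^q$ by at most $C2^j(2^{-j}(t-u))^{H+\gamma H}$. So they converge in $L^q$, and the integral has norm at most $C(t-u)^{H+\gamma H}$. In particular,
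\begin{equation}\label{euler}
\|\sigma_t-\sigma_u\|_q\lesssim(t-u)^\beta,\qquad\|\mu_t-\mu_u\|_q\lesssim(t-u)^{\beta+H-1},\qquad\|Y_t-Y^u_t\|_q\lesssim(t-u)^{H+\beta}.
\end{equation}

Put $b(L)=\Delta(L+\Delta)^{\beta-1}$. Since $0<\beta<1/2$, every sequence $L_j=2^{-j}L_0$ satisfies
\begin{equation}\label{bsum}
\sum_{j\ge0}L_j^\beta\,b(L_j)\le C\Delta^{2\beta}.
\end{equation}

\begin{lemma}\label{l:one}
Let $u<s$ be in $J$, $L_j=2^{-j}(s-u)$ and $\psi\in\mathcal H^\kappa$. Let $\Theta$ be a polynomial of degree at most two in values of $B$. Then
\begin{equation}\label{one1}
\big\|\E_u\big[\Theta\,(\psi(Y_s)-\psi(Y^u_s))\big]\big\|_q\lesssim\sum_{j\ge1}\Pi_s(\Theta,L_j)L_j^{\kappa H+\beta}.
\end{equation}
If $\Pi_s(\Theta,L)L^{\kappa H}\lesssim b(L)$ for $0<L\le s-u$, then
\begin{equation}\label{one2}
\big\|\E_u\big[\Theta\,(\psi(Y_s)-\psi(Y_u))\big]\big\|_q\lesssim\Delta^{2\beta}+b(s-u).
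\end{equation}
\end{lemma}

\begin{proof}
Put $u_j=s-L_j$. For continuous $\psi$,
\[
\psi(Y_s)-\psi(Y^u_s)=\sum_{j\ge1}\big(\psi(Y_s^{u_j})-\psi(Y_s^{u_{j-1}})\big),
\]
with bounded partial sums. Fix $j$ and write $B_s=\bar B_{u_j}(s)+vZ$, where $v\asymp L_j^H$. Then
\[
Y_s^{u_j}=y+v\sigma_{u_j}Z,\qquad Y_s^{u_{j-1}}=y'+v\sigma_{u_{j-1}}Z,\qquad\E(\Theta\mid\F_{u_j}\vee\sigma(Z))=P(Z),
\]
where $y$, $y'$ and the coefficients of $P$ are $\F_{u_j}$-measurable. Equivalence of norms gives $\|\,|P|\,\|_q\le C\Pi_s(\Theta,L_j)$. Since $y-y'=\E_{u_j}(Y_s^{u_j}-Y_s^{u_{j-1}})$, by \eqref{euler} both $|y-y'|/v$ and $|\sigma_{u_j}-\sigma_{u_{j-1}}|$ have norm $\lesssim L_j^\beta$. Multiplied by $\Theta$ and conditioned on $\F_{u_j}$, the $j$th term equals $F_P(y,\sigma_{u_j})-F_P(y',\sigma_{u_{j-1}})$. Lemma \ref{l:smooth} and H\"older's inequality give \eqref{one1}.

A discontinuous $\psi$ can occur only for $\kappa=0$, and then it takes values in a closed interval of length one. Among functions with values in this interval, \eqref{one1} holds for the continuous ones and is preserved by pointwise limits. So it holds for all Borel ones.

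Finally, $\psi(Y^u_s)-\psi(Y_u)$ is $\F_u\vee\sigma(B_s)$-measurable and has norm $\lesssim L_0^{\kappa H}$. Its contribution to \eqref{one2} is therefore $\lesssim\Pi_s(\Theta,L_0)L_0^{\kappa H}\lesssim b(L_0)$. The rest is bounded by \eqref{one1} and \eqref{bsum}.
\end{proof}

Call a random variable $U\in\bigcap_qL^q$ \emph{negligible at} $t\in J$ if
\[
\|\E_uU\|_q\lesssim\Delta^{2\beta}+b(t-u)\qquad\text{for all }u\in[t_-,t]\text{ and all }q .
\]

\begin{lemma}\label{l:two}
Let $\psi\in\mathcal H^{\beta/H}$ with $|\psi|\le C$, and let $t\le s\le t+(p+2)\Delta$ be in $J$.

{\rm(a)} If $U$ is negligible at $t$, then so is $\psi(Y_t)U$.

{\rm(b)} The difference $\psi(Y_s)-\psi(Y_t)$ is negligible at $t$.
\end{lemma}

\begin{proof}
Put $L_j=2^{-j}(t-u)$ and $u_j=t-L_j$.

(a) Expand $\psi(Y_t)=\psi(Y_u)+\sum_{j\ge1}(\psi(Y_{u_j})-\psi(Y_{u_{j-1}}))$ and condition the $j$th product on $\F_{u_j}$. The series contributes $\lesssim\sum_jL_j^\beta(\Delta^{2\beta}+b(L_j))\lesssim\Delta^{2\beta}$.

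(b) If $t-u\le\Delta$, the bound $\|\psi(Y_s)-\psi(Y_t)\|_q\lesssim\Delta^\beta$ suffices. Otherwise choose $j_0$ with $\Delta/2<L_{j_0}\le\Delta$ and put $U_j=\psi(Y_s^{u_j})-\psi(Y_t^{u_j})$. Applying \eqref{one1} with $\Theta=1$ at the times $s$ and $t$, we get
\[
\|\E_{u_{j_0}}[\psi(Y_s)-\psi(Y_t)-U_{j_0}]\|_q\lesssim\Delta^{2\beta}.
\]
Let $0\le j\le j_0$ and $x\in[t,s]$, so that $L_j\le x-u_j\lesssim L_j$. For nonnegative $l\in\{j-1,j\}$ write $Y_x^{u_l}=y_{l,x}+v_{u_j}(x)\sigma_{u_l}Z$, with $y_{l,x}$ measurable with respect to $\F_{u_j}$. Then $\partial_xy_{l,x}=\mu_{u_l}+\sigma_{u_l}\partial_x\bar B_{u_j}(x)$. Formula \eqref{ibp} gives, with $v=v_{u_j}(x)$,
\[
\E_{u_j}U_l=\int_t^sF_{P_{l,x}}(y_{l,x},\sigma_{u_l})\dd x,\qquad
P_{l,x}(z)=\frac{\big(\sigma_{u_l}^{-1}\mu_{u_l}+\partial_x\bar B_{u_j}(x)\big)\cdot z+(|z|^2-d)\,\partial_xv}{v}.
\]
These polynomials are centred. By \eqref{pred} and \eqref{euler},
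\[
\|\,|P_{l,x}|\,\|_q\lesssim L_j^{-1},\qquad\|\,|P_{j,x}-P_{j-1,x}|\,\|_q\lesssim L_j^{\beta-1},\qquad\|y_{j,x}-y_{j-1,x}\|_q\lesssim L_j^{H+\beta}.
\]
Lemma \ref{l:smooth} now yields $\|\E_uU_0\|_q\lesssim\Delta L_0^{\beta-1}\lesssim b(t-u)$, and $\|\E_{u_j}(U_j-U_{j-1})\|_q\lesssim\Delta L_j^{2\beta-1}$ for $1\le j\le j_0$. The latter bounds sum to $\lesssim\Delta^{2\beta}$ because $2\beta<1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:key}]
\emph{Step 1: expansion.} Write $f_s=f(s,Y_s)$, $g_s=g(Y_s)$ and $\chi_l=\mathbf 1_{[t_{l+1},t_{l+2})}-\mathbf 1_{[t_l,t_{l+1})}$. Fix $i\in\I$ and put $t=t_i$. For $l\in\{i,i+r\}$ define
\[
\tilde e_l=g_t\eta_l+K_l,\qquad K_l=n^H\int\chi_l(s)(f_s-f_t)\dd s+n^H\int\chi_l(s)(g_s-g_t)\dd B_s .
\]
Then $\|K_l\|_q\lesssim\Delta^\beta$. Since $\int\chi_l=0$, we have $\tilde e_l=e_l$ on $\Omega_J$. So we may take $\Er=\sum_{i\in\I}\Er_i$, where
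\begin{equation}\label{Ei}
\Er_i=\big(g_t\theta_{i,r}g_t^\top-g_{t_-}\theta_{i,r}g_{t_-}^\top\big)+g_t\eta_iK_{i+r}^\top+K_i\eta_{i+r}^\top g_t^\top+K_iK_{i+r}^\top .
\end{equation}
Clearly $\|\Er_i\|_2\lesssim|J|^\beta$, and the last term has norm $\lesssim\Delta^{2\beta}$.

\emph{Step 2: the cross terms are negligible at $t$.} By Lemma \ref{l:two}(a) it suffices to treat $\eta K_l$, where $\eta$ is a coordinate of $\eta_i$ or of $\eta_{i+r}$. Let $t\le s\le t+(p+2)\Delta$. By \eqref{cov}, \eqref{predeta}, \eqref{Pi} and $\|\eta\|_2\le C$,
\begin{equation}\label{Pieta}
\Pi_s(\eta,L)\lesssim\Big(\frac\Delta{L+\Delta}\Big)^H,\qquad\text{and hence}\qquad\Delta^{1-H}\Pi_s(\eta,L)L^{\beta+H-1}\lesssim b(L).
\end{equation}
The second bound uses $\beta+H-1\ge0$.

The drift part of $\eta K_l$ is $\Delta^{-1}\int\chi_l(s)\,\Theta\,(f_s-f_t)\dd s$ with $\Theta=\Delta^{1-H}\eta$. For $u\le t$ write
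\[
f_s-f_t=[f(s,Y_s)-f(s,Y_u)]-[f(t,Y_t)-f(t,Y_u)]+[f(s,Y_u)-f(t,Y_u)].
\]
By \eqref{Pieta}, estimate \eqref{one2} applies to the first two brackets with $\kappa H=\beta+H-1$. The third bracket is $\F_u$-measurable and $\lesssim\Delta^{\beta+H-1}$. By \eqref{predeta} it contributes $\lesssim\Delta^\beta(1+n(t-u))^{H-2}\le b(t-u)$. So the drift part is negligible.

The other part of $\eta K_l$ is the $L^q$ limit of Riemann sums of mesh $\delta=2^{-j}\Delta$. Each coordinate of such a sum consists of $2d\Delta/\delta$ terms of the form
\[
\pm\frac\delta\Delta\,\big(\psi(Y_s)-\psi(Y_t)\big)(\Theta+c),\qquad\Theta=\frac{\Delta^{1-H}}\delta\,\eta\diamond\zeta,\qquad c=\frac{\Delta^{1-H}}\delta\,\E\eta\zeta,
\]
where $\psi$ is an entry of $g$ and $\zeta$ is a coordinate of $B_{s+\delta}-B_s$. By \eqref{cov} we have $|c|\le C$, so Lemma \ref{l:two}(b) handles the term with $c$. For $s'\in\{t,s\}$, relations \eqref{cov}, \eqref{pred} and \eqref{Pi} give $\Pi_{s'}(\zeta,L)\le C\delta L^{H-1}$. Together with \eqref{Pi} and \eqref{Pieta}, this gives $\Pi_{s'}(\Theta,L)L^\beta\lesssim b(L)$. Applying \eqref{one2} at $s$ and at $t$, with $\kappa H=\beta$, shows that $\Theta(\psi(Y_s)-\psi(Y_t))$ is negligible. The constants do not depend on $\delta$, so the limit is negligible as well.

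\emph{Step 3: the first term of \eqref{Ei}.} Add and subtract $g_u\theta_{i,r}g_u^\top$. An entry $\Theta$ of $\theta_{i,r}$ satisfies $\Pi_t(\Theta,L)L^\beta\lesssim(\Delta/(L+\Delta))^{2H}L^\beta\le b(L)$. So \eqref{one2} applies to $g_t\theta_{i,r}g_t^\top-g_u\theta_{i,r}g_u^\top$. By \eqref{predeta}, the remaining difference has conditional mean of norm $\lesssim|J|^\beta(1+n(t-u))^{2H-4}$. Combining the three steps,
\begin{equation}\label{mixingale}
\|\E_{t_{i-l}}\Er_i\|_2\lesssim\Delta^{2\beta}+\frac{|J|^\beta}{l+1},\qquad0\le l\le i-i_0 .
\end{equation}

\emph{Step 4: summation.} This is the mixingale argument of \cite{McL}. Let $\E^{(j)}$ denote conditioning on $\F_{t_{j\vee i_0}}$, and let $l$ run over the numbers $1,2,4,\dots$ below $m$. Then
\[
\Er_i=(\Er_i-\E^{(i-1)}\Er_i)+\sum_l(\E^{(i-l)}-\E^{(i-2l)})\Er_i+\E_{t_-}\Er_i .
\]
The first terms are orthogonal for indices at least $p+3$ apart, so their sum has norm $\lesssim\sqrt m|J|^\beta$. The terms with a given $l$ vanish for $i-l\le i_0$ and are orthogonal for indices at least $l$ apart. By \eqref{mixingale} their sum has norm $\lesssim\sqrt{ml}\,(\Delta^{2\beta}+|J|^\beta/l)$. The sum of the last terms is $\E_{t_-}\Er$, and by \eqref{mixingale} its norm is $\lesssim m\Delta^{2\beta}+|J|^\beta\ln(m+1)$. Adding these bounds proves the proposition.
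\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}]
Consistency is contained in Lemma \ref{l:path}. Apply Proposition \ref{p:key} with $J=[0,1]$ and $p=2$. Together with \eqref{theta} it gives $\|n^{-1}R_{\{0,\dots,n-4\}}(r)\mathbf 1_{\Omega_J}\|_2\le Cr_n(H)$ for $r\le2$. Since $\Pb(\Omega_J)\to1$ as $N,\Lambda\to\infty$, the rate follows from \eqref{Q}. On $\mathcal C$ we may take $N=\infty$ and $\Lambda=2M$. Then $\Pb(\Omega_J)=1$ and $\tr\Sigma\ge M^{-2}$, and all constants are uniform.
\end{proof}

\section{Proof of the main theorem}\label{s:main}

We first need the properties of the coefficients $a_r$.

\begin{lemma}\label{l:a}
For $h$ in a compact subset of $(0,1)$ and all large $p$, problem \eqref{min} has a unique solution, and $\sum_r(|a_r(h)|+|\partial_ha_r(h)|)\le Cp^C$. The minimal value tends to $1/I(h)$ as $p\to\infty$.
\end{lemma}

\begin{proof}
Work in the even subspace of $L^2([-\pi,\pi],\mathrm dx/2\pi)$, and let $\mathsf P$ be the projection onto cosine polynomials $a$ of degree at most $p$. Put $\mathsf Qa=\mathsf P(\varphi_h^2a)$ and $\mathsf B(y_1,y_2)=\mathsf P(y_1\varphi_h+y_2\partial_h\varphi_h)$. By \eqref{spec}, these operators and their derivatives in $h$ are bounded uniformly in $p$.

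Since $\|a\|_\infty^2\le(2p+1)\|a\|^2$, the interval $|x|\le1/(2p+1)$ carries at most the fraction $1/\pi$ of $\|a\|^2$. As $\varphi_h\ge c|x|^3$, we get $cp^{-6}\le\mathsf Q\le C$. The functions $\varphi_h$ and $\partial_h\varphi_h$ are linearly independent by \eqref{spec}, so $\mathsf B^*\mathsf B\ge c$ for large $p$, uniformly on compact sets. The minimizer is $\mathsf Q^{-1}\mathsf B(\mathsf B^*\mathsf Q^{-1}\mathsf B)^{-1}(0,1)^\top$, and the bounds follow.

In terms of $y=a\varphi_h$, we minimize $2\|y\|^2$ subject to $\langle y,1\rangle=0$ and $\langle y,\partial_h\ln\sd_h\rangle=1$. Over all even $y$ the minimum is $1/I(h)$. As $p$ varies, the functions $a\varphi_h$ form a dense subspace. Such a subspace meets a closed affine subspace of finite codimension in a dense subset, which gives the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Throughout, $\eps>0$ is arbitrarily small. Recall that $p^C=o(k^\eps)$ and $k^C=o(n^\eps)$.

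\emph{Step 1: linearization.} Define $\Sigma_j$ like $\widehat\Sigma_j$, with $H$ in place of $\widetilde H$. Let $u_j$ be the left end of $J_j$, and put
\[
W_j=w_p(\Sigma_{j-1}),\qquad\widehat W_j=w_p(\widehat\Sigma_{j-1}),\qquad G_j=g(X_{u_j}),\qquad V_j=G_j^\top W_jG_j .
\]
The matrices $W_j$ and $V_j$ are $\F_{u_j}$-measurable. The map $w_p$ is bounded by $p$ and Lipschitz with constant $2p^2$. By Lemma \ref{l:path} and the H\"older continuity of $\Sigma$, uniformly in $j$ and $t\in J_j$,
\begin{equation}\label{W}
\Sigma_{j-1}-\Sigma(t)=O_\omega(k^{-\beta/2}),\qquad\widehat W_j-W_j=O_\omega(n^{-\beta+\eps}).
\end{equation}
Hence, again uniformly,
\begin{equation}\label{V}
V_j-\min\{(p\lambda_{\min}(\Sigma(t))-1)_+,1\}\Id\to0\quad\text{a.s.}
\end{equation}
The same holds with $g(X_{t_i})^\top\widehat W_jg(X_{t_i})$, $i\in\I_j$, in place of $V_j$. The minimum in \eqref{V} tends to $\iota_t=\mathbf 1\{\det g(X_t)\ne0\}$. Therefore
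\[
\Gamma_n=\frac1n\sum_{j=2}^k\sum_{i\in\I_j}\tr\big(\widehat W_j\Sigma(t_i)\big)\to d\,\tau\quad\text{a.s.}
\]
By definition,
\[
n^{2(H-\widetilde H)}S(r)=\rho(r)\Gamma_n+\frac1n\sum_{j=2}^k\tr\big(\widehat W_jR_{\I_j}(r)\big).
\]
By Lemma \ref{l:path}, both the last term and $\widetilde H-H$ are $O_\omega(n^{-\beta+\eps})$. In particular $S(0)/\rho_{\widetilde H}(0)\to d\,\tau$ a.s. The constraints in \eqref{min} and Taylor's formula give $\sum_ra_r(\widetilde H)\rho(r)=H-\widetilde H+O(p^C|H-\widetilde H|^2)$. Using Lemma \ref{l:a} and \eqref{W}, we obtain
\begin{equation}\label{lin}
\widehat H^{(2)}_n-H=\frac1{n\Gamma_n}\sum_{r=0}^pa_r(H)\sum_{j=2}^k\tr\big(W_jR_{\I_j}(r)\big)+O_\omega(n^{-2\beta+\eps}).
\end{equation}
The right side is $O_\omega(n^{-\beta+\eps})$, which proves strong consistency. From now on $\beta>1/4$, so the remainder in \eqref{lin} is $o(n^{-1/2})$.

\emph{Step 2: removal of the errors.} Fix $N$ and apply Proposition \ref{p:key} on each block with $\Lambda=p$. Call the resulting errors $\Er_{j,r}$. Suppose that $\sup_t|X_t|<N$. By \eqref{W}, a.s. for large $n$, every block with $W_j\ne0$ has $\lambda_{\min}(\Sigma)\ge1/(2p)$ throughout, so that $\Omega_{J_j}$ occurs. The variables $\tr(W_j(\Er_{j,r}-\E_{u_j}\Er_{j,r}))$ are martingale differences in $j$. Thus
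\[
\Big\|\frac1n\sum_ra_r(H)\sum_j\tr(W_j\Er_{j,r})\Big\|_2\le Cp^C\Big(n^{-2\beta}+n^{-1/2}k^{-\beta}+\frac{k\ln n}n\Big)=o(n^{-1/2}).
\]
Letting $N\to\infty$, we get $\sqrt n(\widehat H^{(2)}_n-H)=M_n(V)/\Gamma_n+o_P(1)$, where
\[
M_n(V)=n^{-1/2}\sum_{j=2}^k\tr(V_jU_j),\qquad U_j=\sum_{i\in\I_j}\sum_{r=0}^pa_r(H)\theta_{i,r}.
\]

\emph{Step 3: the Gaussian limit.} By Wick's formula, a diagonal entry of $\sum_ra_r(H)\theta_{i,r}$ is a stationary sequence in $i$ with autocovariances $O(p^C(1+|l|)^{-4})$ at lag $l$. By Parseval's identity their sum is the minimal value in \eqref{min}. Lemma \ref{l:a} and the rotation invariance of $B$ give, for deterministic symmetric $A$,
\begin{equation}\label{var}
\Var\tr(AU_j)=m\big(1/I(H)+o(1)\big)\tr A^2,\qquad\operatorname{Cov}(\tr U_j,\tr U_{j'})=O(p^C)\quad(j\ne j').
\end{equation}
Fix a partition $(s_l)$ of $[0,1]$ and put $M_{n,l}=n^{-1/2}\sum_{j:\,s_l\le u_j<s_{l+1}}\tr U_j$. By \eqref{var}, the covariance matrix of $(M_{n,l})_l$ tends to the diagonal matrix with entries $d(s_{l+1}-s_l)/I(H)$. A linear combination of the $M_{n,l}$ is a centred Gaussian quadratic form. Its eigenvalues are $O(p^Cn^{-1/2})$, since $\varphi_H$ is bounded. So it is asymptotically normal by Lyapunov's theorem.

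For vectors of multiple Wiener integrals with convergent covariances, componentwise convergence to normal laws implies joint convergence \cite{PT}. Apply this to $(M_{n,l})_l$ together with finitely many values of $B$. It follows that the convergence is stable with respect to $\sigma(B)$, with a limit independent of $B$. As the $M_{n,l}$ are $\sigma(B)$-measurable, it is stable on the whole probability space. Now let $y$ be a bounded adapted scalar step process on this partition, and let $V^y_j=y_{u_j}\Id$. Then
\begin{equation}\label{simple}
M_n(V^y)\longrightarrow\Big(\frac d{I(H)}\int_0^1y_t^2\dd t\Big)^{1/2}\mathcal N\quad\text{stably.}
\end{equation}

\emph{Step 4: approximation of the weights.} Form $U_j'$ like $U_j$ from the variables $\eta_i-\E_{u_j}\eta_i$, and centre it. It is independent of $\F_{u_j}$ and measurable at the right end of $J_j$. The bound \eqref{predeta} is summable in $i$, so $\|U_j-U_j'\|_2\le Cp^C$. By orthogonality and \eqref{var}, any uniformly bounded symmetric $\F_{u_j}$-measurable matrices $A_j$ satisfy
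\begin{equation}\label{iso}
\|M_n(A)\|_2\le C\Big(\frac1k\sum_j\E|A_j|^2\Big)^{1/2}+o(1).
\end{equation}
Replace $V_j$ by $V_j\mathbf 1\{|V_j|\le2\}$. By \eqref{V}, a.s. this changes nothing for large $n$, and now $\sum_jV_j\mathbf 1_{J_j}\to\iota\,\Id$ in $L^2(\mathrm dt\otimes\mathrm d\Pb)$. The progressively measurable process $\iota$ is a limit in this space of bounded adapted step processes $y$. Hence \eqref{simple}, and \eqref{iso} with $A=V-V^y$, give $M_n(V)\to(d\,\tau/I(H))^{1/2}\mathcal N$ stably. Both assertions follow, since $\Gamma_n$ and $S(0)/\rho_{\widetilde H}(0)$ tend to $d\,\tau$ and $I$ is continuous.
\end{proof}

\begin{remark}\label{r:KS}
Assume instead the hypotheses of \cite[Theorem 2.2]{KS}. Then Theorem \ref{t:main} holds with $d=\tau=1$ for all $H\in(1/2,1)$, and adaptedness is not needed.

Indeed, $\mathbf{(H_1)}$ and the Lipschitz property give \eqref{local} with $H$ in place of $\beta$. So Lemma \ref{l:path} and Step 1 hold for every $\beta<1/2$, and in \eqref{lin} we may replace $R_{\I_j}(r)$ by $\sum_{\I_j}\Sigma(t_i)\theta_{i,r}$ at a cost $o(n^{-1/2})$. Fix $h\in(1/2,H)$. On $J_j$ the function $W_j\Sigma(t)-1$ is $O_\omega(k^{-h})$, and its $h$-H\"older seminorm is $O_\omega(1)$. By \eqref{halve} and \eqref{theta}, the sum $\sum_{\I_j}(W_j\Sigma(t_i)-1)\theta_{i,r}$ is at most $O_\omega(1)$ times a variable with mean at most $C\sqrt m\,k^{-h}$. The total effect of these sums on \eqref{lin} is $O_P(p^Cn^{-1/2}k^{1/2-h})=o_P(n^{-1/2})$. It remains to use \eqref{simple} with $y=1$.
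\end{remark}

\section{Proof of Theorem \ref{t:lower}}\label{s:lower}

We hide a change of $H$ in a random drift. A Gaussian drift would lose a logarithm, so we use bounded coefficients with Gaussian moments. This device is borrowed from variance estimation in nonparametric regression \cite{WBCL}.

\begin{lemma}\label{l:hide}
Let $H\in(1/2,1)$, $a\in[0,1]$ and $M>0$. There are $c>0$, numbers $\sigma_n\to1$ and random continuous functions $f_n$, independent of $B^H$, with $|f_n|\le M$ and $|f_n(t)-f_n(s)|\le M|t-s|^a$, such that for $\delta=cn^{-2(1-H+a)}$ the total variation distance between the laws of
\[
\Big(B^H_{t_i}+\int_0^{t_i}f_n(s)\dd s\Big)_{i\le n}\qquad\text{and}\qquad\big(\sigma_nB^{H+\delta}_{t_i}\big)_{i\le n}
\]
tends to zero.
\end{lemma}

\begin{proof}
The coordinates can be treated independently, so let $d=1$.

\emph{Step 1: the missing spectrum.} By \eqref{spec} we can fix $A$ with $A+\partial_h\ln\sd_h\ge1$ for $h$ near $H$. Put $\sigma_n=e^{A\delta/2}n^\delta$ and
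\[
\Psi=e^{A\delta}\sd_{H+\delta}-\sd_H=\int_0^\delta e^{Ay}\big(A\sd_h+\partial_h\sd_h\big)\big|_{h=H+y}\dd y .
\]
Multiplied by $n^H$, the increments of $B^H$ and of $\sigma_nB^{H+\delta}$ have spectral densities $\sd_H$ and $\sd_H+\Psi$. Fix $\eps\in(0,(1-H)/2)$. For large $n$ and $l\le2$, \eqref{spec} gives $\Psi\ge C^{-1}\delta|x|^{1-2H}$ and $|\Psi^{(l)}|\le C\delta|x|^{1-2H-l-\eps}$. Hence
\[
|(\sqrt\Psi)^{(l)}(x)|\le C\sqrt\delta\,|x|^{1/2-H-l-2\eps},\qquad l\le2 .
\]

\emph{Step 2: a bounded sequence with this spectrum.} Take smooth even periodic functions $\vartheta_j$, $j\ge0$, with $\sum_j\vartheta_j^2=1$ on $0<|x|\le\pi$ and $|\vartheta_j^{(l)}|\le C2^{jl}$. Let $\vartheta_0$ vanish for $|x|\le1/2$, and let $\vartheta_j$ be supported in $2^{-j-1}\le|x|\le2^{1-j}$ for $j\ge1$. After two integrations by parts, the Fourier coefficients $\psi_j(i)$ of $\vartheta_j\sqrt\Psi$ satisfy
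\[
|\psi_j(i)|\le C\sqrt\delta\,2^{j(H-3/2+2\eps)}(1+2^{-j}|i|)^{-2}.
\]
For $l\in\mathbb Z$ define $v_{jl}\in\R^n$ by $v_{jl}(i)=2^{j/2}\psi_j(i-2^jl)$. Let $\mathsf T(\cdot)$ denote the $n\times n$ covariance matrix with a given spectral density. Then
\begin{equation}\label{frame}
\max_i\sum_{j,l}|v_{jl}(i)|\le C\sqrt\delta,\qquad\sum_{j,l}v_{jl}v_{jl}^\top=\mathsf T(\Psi).
\end{equation}
The first relation holds because $H-1+2\eps<0$. For the second, note that for $j\ge1$ the sequence $x\mapsto\psi_j(i-x)\psi_j(i'-x)$ has spectrum in $[-2^{2-j},2^{2-j}]$. This interval contains no nonzero multiple of $2\pi2^{-j}$. So the sum of the sequence over $\mathbb Z$ is $2^j$ times its sum over $2^j\mathbb Z$, which means $\sum_lv_{jl}v_{jl}^\top=\mathsf T(\vartheta_j^2\Psi)$. For $j=0$ this identity is immediate.

Choose an integer $q\ge2$ with $q(1-H+a)>1$. By Gauss--Hermite quadrature there is a bounded variable $\zeta$ whose first $q-1$ moments are those of $N(0,1)$. Take independent copies $\zeta_{jl}$ and put $U=\sum\zeta_{jl}v_{jl}$. Then $\max_i|U(i)|\le C\sqrt\delta$. Define
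\[
f_n(t_{i-1}+x/n)=6x(1-x)\,n^{1-H}U(i),\qquad0\le x\le1,\quad 1\le i\le n .
\]
We have $n^H\int_{t_{i-1}}^{t_i}f_n=U(i)$. The supremum and the $a$-H\"older seminorm of $f_n$ are at most $Cn^{1-H+a}\sqrt\delta=C\sqrt c$, which is at most $M$ for small $c$.

\emph{Step 3: comparison of the laws.} If the $\zeta_{jl}$ were standard normal, the two laws would coincide by \eqref{frame}. Replace them by normal variables one at a time. Put $|v|_*^2=v^\top\mathsf T(\sd_H)^{-1}v$. After whitening the noise, one replacement costs at most the distance between $Z+|v_{jl}|_*\zeta$ and $Z+|v_{jl}|_*Z'$, where $Z,Z'$ are standard normal and $Z,Z',\zeta$ are independent. By Taylor's formula for the normal density in $L^1$, this distance is at most $C|v_{jl}|_*^q$. The tails of the series tend to zero in $L^2$, so the total distance is at most $C\sum|v_{jl}|_*^q$.

For a fixed large $K$ we have $\Psi\le C\delta\ln n\cdot\sd_H$ on $|x|\ge n^{-K}$, and $n\int_{|x|<n^{-K}}\Psi\le C\delta$. Since $\sd_H$ is bounded below, it follows that $\mathsf T(\Psi)\le C\delta\ln n\cdot\mathsf T(\sd_H)$. By \eqref{frame}, $|v_{jl}|_*^2\le C\delta\ln n$ and $\sum|v_{jl}|_*^2\le Cn\delta\ln n$. The total distance is thus at most $Cn(\delta\ln n)^{q/2}$, which tends to zero.
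\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
(i) Fix $H\in(H_0,H_1)$, so that $\beta=1-H+\alpha H$. If $\beta\le1/4$, apply Lemma \ref{l:hide} with $a=\alpha H$. For large $n$ its first law is a mixture of laws from $\mathcal C$ with index $H$, and its second law comes from $\mathcal C$ with index $H+\delta$. Under one of them, any estimator errs by at least $\delta/2$ with probability at least $1/2-o(1)$. Moreover $\delta\asymp r_n(H)\asymp r_n(H+\delta)$.

If $\beta>1/4$, compare the samples of $B^H$ and of $(1+n^{-1/2}\ln n)B^{H+n^{-1/2}}$. Their laws are mutually contiguous by the local asymptotic normality in \cite{BF}. So the two error probabilities of a test cannot both tend to zero, and the claim follows in the same way.

(ii) Decrease $H_1$ until $a=\alpha H_1$ satisfies $1-H_0+a<1/4$. Consider $X_t=\int_0^tf(s)\dd s+\sigma B^H_t$, with $(H,\sigma,f)$ in the complete metric space $[H_0,H_1]\times[1,2]\times C^a([0,1];\R^d)$. For each $n$ the law of the sample is continuous in total variation in the parameter. Hence, for each integer $K$, the set of parameters with $\sup_n\Pb(\sqrt n|\widehat H_n-H|>K)\le1/4$ is closed.

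If tightness held everywhere, by Baire's theorem one of these sets would contain a ball around a point $(H,\sigma,f)$ with $H<H_1$ and $1<\sigma<2$. Apply Lemma \ref{l:hide} with a small $M$, multiply both processes by $\sigma$, and add $\int f$. For large $n$ all parameters involved lie in the ball, and $\sqrt n\,\delta\to\infty$. The test $\widehat H_n>H+\delta/2$ then has both error probabilities at most $1/4$. This contradicts the lemma.
\end{proof}

\section{Examples}\label{s:examples}

\subsection{Example 1}

Let $d=1$, let $f$ be bounded and continuous, and consider
\[
X_t=\int_0^tf(X_s)\dd s+\sigma B^H_t,\qquad\sigma>0 .
\]
The maximal solution of $y'=f(y+\sigma B^H)$, $y_0=0$, gives an adapted solution $X=y+\sigma B^H$. For $H<3/4$, Theorem \ref{t:main} yields $\sqrt n(\widehat H^{(2)}_n-H)\xrightarrow{d}N(0,1/I(H))$, whatever $f$ is.

Hypothesis $\mathbf{(H_1)}$ can fail here. On dyadic grids it implies that the means of $f(X)$ over adjacent intervals of length $2^{-j}$ differ by $O_\omega(2^{-cj})$ for some $c>0$. By telescoping, $f(X)$ is then H\"older continuous. For $f(x)=1/\ln(e+1/|x|)$, $f(0)=0$, this would force $X_t=O(t)$, and hence $B^H_t=O(t)$, as $t\to0$. That event has probability zero.

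\subsection{Example 2}

Let $d$ be arbitrary, let $f(x)$ be Lipschitz, let $g$ be bounded with two bounded derivatives, and let $\xi$ be deterministic. Then \eqref{sde} has a unique adapted solution \cite{NR}, and $\beta=H$. Theorem \ref{t:main} applies for every $H\in(1/2,1)$ as soon as $\det g(\xi)\ne0$. The columns of $g$ need not commute as vector fields, so in general no change of variables makes the noise additive. The path may also enter regions where $g$ is singular. The studentized limit in Theorem \ref{t:main} gives asymptotic confidence intervals for $H$ without knowledge of these regions.

\begin{thebibliography}{99}\small
\bibitem{BCP} O. E. Barndorff-Nielsen, J. M. Corcuera, M. Podolskij, Limit theorems for functionals of higher order differences of Brownian semi-stationary processes, in: \emph{Prokhorov and Contemporary Probability Theory}, Springer, 2013.
\bibitem{BF} A. Brouste, M. Fukasawa, Local asymptotic normality property for fractional Gaussian noise under high-frequency observations, \emph{Ann. Statist.} 46 (2018); Theorem 3 and Section 4.1 in arXiv:1610.03694.
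\bibitem{BDG} O. Butkovsky, K. Dareiotis, M. Gerencs\'er, Approximation of SDEs: a stochastic sewing approach, \emph{Probab. Theory Related Fields} 181 (2021).
\bibitem{CNW} J. M. Corcuera, D. Nualart, J. H. C. Woerner, Power variation of some integral fractional processes, \emph{Bernoulli} 12 (2006).
\bibitem{FP} N. Fournier, J. Printems, Absolute continuity for some one-dimensional processes, \emph{Bernoulli} 16 (2010).
\bibitem{FT} M. Fukasawa, T. Takabatake, Asymptotically efficient estimators for self-similar stationary Gaussian noises under high frequency observations, \emph{Bernoulli} 25 (2019).
\bibitem{GIST} J. Gairing, P. Imkeller, R. Shevchenko, C. A. Tudor, Hurst index estimation in stochastic differential equations driven by fractional Brownian motion, arXiv:1903.02364.
\bibitem{IL} J. Istas, G. Lang, Quadratic variations and estimation of the local H\"older index of a Gaussian process, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33 (1997).
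\bibitem{KMR} K. Kubilius, Yu. Mishura, K. Ralchenko, \emph{Parameter Estimation in Fractional Diffusion Models}, Springer, 2017.
\bibitem{KS} K. Kubilius, V. Skorniakov, On some estimators of the Hurst index of the solution of SDE driven by a fractional Brownian motion, arXiv:1507.07180.
\bibitem{Le} K. L\^e, A stochastic sewing lemma and applications, \emph{Electron. J. Probab.} 25 (2020).
\bibitem{LT} Y. Liu, S. Tindel, Discrete rough paths and limit theorems, arXiv:1707.01783.
\bibitem{MP} T. Matsuda, N. Perkowski, An extension of the stochastic sewing lemma and applications to fractional stochastic calculus, \emph{Forum Math. Sigma} 12 (2024).
\bibitem{McL} D. L. McLeish, A maximal inequality and dependent strong laws, \emph{Ann. Probab.} 3 (1975).
\bibitem{NO} D. Nualart, Y. Ouknine, Regularization of differential equations by fractional noise, \emph{Stochastic Process. Appl.} 102 (2002).
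\bibitem{NR} D. Nualart, A. R\u{a}\c{s}canu, Differential equations driven by fractional Brownian motion, \emph{Collect. Math.} 53 (2002).
\bibitem{PT} G. Peccati, C. A. Tudor, Gaussian limits for vector-valued multiple stochastic integrals, in: \emph{S\'eminaire de Probabilit\'es XXXVIII}, Springer, 2005.
\bibitem{WBCL} L. Wang, L. D. Brown, T. T. Cai, M. Levine, Effect of mean on variance function estimation in nonparametric regression, \emph{Ann. Statist.} 36 (2008).
\bibitem{Y} H. Yamagishi, Asymptotic expansion of a Hurst index estimator for a stochastic differential equation driven by fBm, arXiv:2407.02254.
\end{thebibliography}
\end{document}
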